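# Z-Score Evolution Strategies Are Stable and Differentially Private in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ES) move the $D$ weights of a language model by a distance of order $\sqrt D$, and every coordinate of this displacement depends on the training rewards. We prove that, under Z-score normalization, the law of a run nevertheless depends continuously on the reward, with a modulus independent of $D$. The reward may be any measurable function. If two rewards give normalized batch weights that differ by $\rho$ in root mean square, then $T$ iterations with population $N$ produce outputs at relative entropy $\tilde O(NT^3\rho^2)$, at a fixed ratio of step size to perturbation variance. It follows that ES is differentially private with no noise added to rewards or updates, and that it can reuse its training prompts without overfitting. These consequences require a lower bound on the batch reward spread. In all three results the final checkpoint is released with a Gaussian blur, which at the usual hyperparameters is below a tenth of one update. The stability and privacy bounds are sharp up to logarithms. Normalization is necessary: without it, one update can reveal a single prompt, however large the training set.

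## 1 Introduction

ES with Z-score shaping is used to fine-tune language models with billions of parameters [Qiu et al., 2026]. Yokoi and Sato [2026] describe its motion as adaptive progress plus a much larger neutral displacement. Because the shaped weights have a fixed norm, the nominal size of this displacement does not depend on the reward. Its direction does, since each update is a reward-weighted sum of Gaussian vectors.

This raises three questions about what the displacement records.

(a) *Stability.* Do nearly equal rewards give nearly equal models? With shared seeds they do not: changing the weights by $\rho$ moves the first iterate by about $\rho\sqrt D$ times the per-coordinate step.

(b) *Privacy.* Does the sampling randomness protect individual training examples? Tang et al. [2024] and Zhang et al. [2024] raised this question for zeroth-order methods. Gupta et al. [2025] answered it negatively for zeroth-order gradient descent.

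(c) *Overfitting.* How often can ES reuse a prompt set when the reward is a discontinuous function of the weights?

We answer all three by comparing the laws of two runs instead of their sample paths. There are three contributions.

**(C1) Dimension-free sensitivity.** Two nearby unit weight vectors give Gaussian combinations whose laws are close in Wasserstein distance, even if the weights depend arbitrarily on the Gaussian vectors (Theorem 3.1). This fails for every continuous shaping rule of nonconstant norm (Proposition 3.2).

**(C2) Stability, privacy, and generalization.** We extend the one-step estimate to entire runs at a polynomial cost in $T$ (Theorem 4.1). The same argument gives differential privacy (Theorem 4.2) and a generalization bound for every evaluated candidate (Corollary 4.3). No smoothness, convexity, or low-rank structure is assumed.

**(C3) The worst-case rate.** A one-dimensional example attains the bounds up to a logarithm, including the factor $T^3$ (Theorem 5.1). For infinitesimal perturbations of a differentiable reward, the factor is $T$ and no blur is needed (Proposition 5.2).

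## 2 Related Work

**Dynamics of ES.** Yokoi and Sato [2026] prove a weak diffusion approximation at fixed $D$ and estimate the mean squared displacement. They show that Z-score shaping maximizes a shaping ratio under an auxiliary Gaussian reward law. Hoy et al. [2026] obtain random-walk behavior on flat, linear, and quadratic landscapes. These results describe runs under one reward.

**Private zeroth-order optimization.** Tang et al. [2024], Zhang et al. [2024], and Liu et al. [2026] add calibrated noise to evaluations or to their differences. Gupta et al. [2025] show that zeroth-order gradient descent without such noise is not private, even for strongly convex losses. Wang and Tang [2026] study privacy from the intrinsic randomness of unnormalized two-point estimators in distributed optimization. Blocki et al. [2012] showed that a Gaussian random projection can itself be private. To our knowledge, no earlier guarantee covers ES with noiseless evaluations uniformly over bounded rewards and dimensions.

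**Stability and generalization.** Nikolakakis et al. [2022] prove stability of zeroth-order descent for smooth Lipschitz losses and small step sizes. Mou et al. [2018] treat nonconvex Langevin dynamics, where noise is injected independently of the data. The passage from privacy to generalization is due to Dwork et al. [2015] and Bassily et al. [2016].

**Techniques.** Theorem 3.1 adapts to optimal transport the reflection and chaining argument that Schechtman [1989] used for Dvoretzky's theorem. It also uses the Föllmer drift [Lehec, 2013]. Converting a transport distance into privacy through noise appears in Song et al. [2017] and Feldman et al. [2018]. Our comparison of runs is related to the generalized couplings of Hairer et al. [2011].

## 3 Formulation and Modeling

### 3.1 Problem Setting

A reward is a Borel function $R:\mathbb R^D\to\mathbb R$. Fix $\theta_0$, a population size $N\ge2$, a horizon $T\ge1$, a perturbation scale $\sigma>0$, and a step size $\alpha>0$. Put
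$$\eta=\frac{\alpha}{\sigma\sqrt N},\qquad \lambda=\frac{\alpha}{\sigma^2}.$$
Throughout, $C$ denotes an absolute constant that may change between occurrences.

Iteration $k$ evaluates the candidates $y_{k,i}=\theta_k+\sigma\epsilon_{k,i}$, $1\le i\le N$, with independent $\epsilon_{k,i}\sim\mathcal N(0,I_D)$. Write $y_k$ for this batch and $\bar y_k$ for its mean. Define $c\in\mathbb R^N$ by
$$c_i=\frac1{\sqrt N}\Big(R(y_{k,i})-\frac1N\sum_jR(y_{k,j})\Big).$$
Then $\|c\|$ is the standard deviation of the batch rewards, which we call their *spread*. **Standard ES** is
$$\theta_{k+1}=\theta_k+\eta\sum_{i=1}^N\frac{c_i}{\|c\|}\,\epsilon_{k,i},\tag{1}$$
with no move when $c=0$. This is Equation (2) of Yokoi and Sato [2026].

### 3.2 Normalized Rules and the Released Transcript

Draw one more Gaussian vector $\epsilon_{k,0}$, which is never evaluated. A **normalized rule** is a Borel map $w$ from batches to unit vectors $(w_0,\dots,w_N)$ satisfying $\sum_{i=1}^Nw_i=0$. Its run is
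$$\theta_{k+1}=\theta_k+\kappa(a_k-\theta_k)+\eta\,\xi_k,\qquad \xi_k=\sum_{i=0}^Nw_i(y_k)\,\epsilon_{k,i}.\tag{2}$$
The main case is $\kappa=0$. We also allow $\kappa\in(0,1]$, with either $a_k=\theta_0$ for all $k$ (weight decay) or $a_k=\bar y_k$ for all $k$ (recombination). Set
$$H=\sum_{j=0}^{T-1}(1-\kappa)^j\le\min\{T,1/\kappa\}.$$

The **Z-score rule with floor $s\ge0$** is
$$w=\frac{u}{\|u\|},\qquad u=\big((s-\|c\|)_+,\,c_1,\dots,c_N\big),\tag{3}$$
with $w=(1,0,\dots,0)$ if $u=0$. For $\kappa=0$, it coincides with standard ES until the first batch whose spread is zero or below $s$. Let $p_s(R)$ be the probability that standard ES meets such a batch within $T$ iterations. The two runs are within $p_s(R)$ in total variation (TV).

The seeds and reward values stay hidden. What is released is the **transcript**
$$\mathsf T=(\bar y_0,\dots,\bar y_{T-1},\hat\theta),\qquad \hat\theta=\theta_T+\frac{\sigma}{\sqrt{NT}}\,\zeta,$$
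where $\zeta\sim\mathcal N(0,I_D)$ is drawn after training.

The blur is small. In the main language-model setting of Yokoi and Sato [2026], $N=30$, $T=500$, and $\lambda=1/2$. The blur then has scale $0.09\eta$. It increases the nominal squared displacement $\eta^2DT$ by the fraction $(\lambda T)^{-2}=1.6\times10^{-5}$.

### 3.3 Dimension-Free Sensitivity of One Update

Let $W_p$ be the $p$-Wasserstein distance for the Euclidean norm, and let $\mathcal L(X\mid A)$ be the law of $X$ given an event $A$.

**Theorem 3.1 (Adaptive Gaussian combinations).** *Let $G$ be a $D\times N$ standard Gaussian matrix, and let $A$ be an event of positive probability determined by $G$. Let $v,v'$ be unit vectors in $\mathbb R^N$ that are Borel functions of $G$. Suppose that $\|v-v'\|\le r$ on $A$, where $0<r\le4$. Then, for every $p\ge2$,*
$$W_p\big(\mathcal L(Gv\mid A),\mathcal L(Gv'\mid A)\big)\le Cr\sqrt{N\log\frac8r+\log\frac1{\mathbb P(A)}+p}.\tag{4}$$

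The proof is in Appendix A. For $D\gg N$, the vectors $Gv$ and $Gv'$ are about $\|v-v'\|\sqrt D$ apart. A different coupling of the same two laws removes the factor $\sqrt D$.

### 3.4 Necessity of Normalization

**Proposition 3.2 (Leakage through the norm).** *Let $T=1$ and $N\ge4$. Replace $c/\|c\|$ in (1) by $F(R(y_{0,1}),\dots,R(y_{0,N}))$, where $F$ takes zero-sum values and vanishes on constant vectors.*

*(i) Suppose that $F$ is continuous and permutation-equivariant on the nonconstant vectors of $(0,1)^N$, and that $\|F\|$ is not constant there. Then there is a reward $R$ and, for every $\Delta>0$, a reward $R'$ with $\|R-R'\|_\infty\le\Delta$, such that*
$$\liminf_{D\to\infty}\mathrm{TV}(\hat\theta,\hat\theta')\ge N!/N^N.$$
*Both rewards depend only on the first coordinate. Each run has a tied batch with probability only $N/N^N$.*

*(ii) For the unnormalized weights $F=c$ and every $n>N/2$, there are two averages of $n$ binary rewards, differing in one term, for which this lower limit is at least $1-2^{1-N}$.*

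The proof is in Appendix D. Among the continuous symmetric rules that rescale the centered rewards by a positive factor, only constant multiples of the Z-score escape part (i). This characterization assumes nothing about the reward distribution.

## 4 Theoretical Analysis

### 4.1 Stability under a Change of Reward

**Theorem 4.1 (Stability).** *Let $w,w'$ be normalized rules with transcripts $\mathsf T,\mathsf T'$, and let $0<\rho\le2$. Suppose that, along the run of $w$,*
$$\mathbb E\|w(y_k)-w'(y_k)\|^2\le\rho^2\qquad(0\le k<T).$$
*Then, in every dimension $D$,*
$$\mathrm{KL}(\mathsf T\,\|\,\mathsf T')\le C\lambda^2H^2\,NT\,\rho^2\log(8/\rho).\tag{5}$$

The proof is in Appendix B. For two Z-score rules whose floor is inactive, $\|w-w'\|^2=2(1-\mathrm{corr})$, where $\mathrm{corr}$ is the sample correlation of the two rewards in the batch. For centered-rank rules, the same identity holds with the rank correlation.

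The hypothesis involves only the first run. Thus, if $R$ is an intended reward and $R'$ is a proxy, the proxy may be arbitrarily wrong on regions that the intended run rarely samples. When (5) is small, no test reliably distinguishes the two released models.

### 4.2 Differential Privacy

For a prompt set $S=(z_1,\dots,z_n)$, let
$$R_S(\theta)=\frac1n\sum_{j=1}^nr(\theta;z_j),$$
where $r$ is any Borel function with values in $[0,1]$. Two prompt sets are *neighbors* if they differ in one entry. The transcript is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P(\mathsf T_S\in B)\le e^\varepsilon\,\mathbb P(\mathsf T_{S'}\in B)+\delta\tag{6}$$
for all neighbors $S,S'$ and all Borel sets $B$.

**Theorem 4.2 (Privacy).** *Let $s\ge1/n$ and $0<\delta<1$. In every dimension $D$, the transcript of the Z-score rule with floor $s$ is $(\varepsilon,\delta)$-differentially private for*
$$\varepsilon=\frac{\mu^2}2+\mu\sqrt{2\log\frac2\delta},\qquad \mu=\frac{C\lambda H\sqrt T}{ns}\sqrt{N\log(4ns)+\log\frac{2T}\delta}.\tag{7}$$
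*Standard ES satisfies (6) with $H=T$ in (7), and with the additive term $\delta$ in (6) replaced by $\delta+p_s(R_S)+e^\varepsilon p_s(R_{S'})$.*

The proof is in Appendix C. The extra terms for standard ES are exponentially small when rewards vary under perturbation. Suppose that, at every state, the perturbed reward puts mass at least $q$ on each of two half-lines separated by a gap $b$. By a Chernoff bound, both receive at least $qN/2$ candidates, except with probability $2e^{-qN/8}$. The spread is then at least $qb/2$, so $p_{qb/2}\le2Te^{-qN/8}$.

For comparison, adding $\mathcal N(0,s^2)$ noise to every evaluation gives (7) with $\mu=\sqrt{NT}/(ns)$. When $\kappa=\lambda\le1$, Theorem 4.2 matches this up to logarithms with noiseless evaluations. For standard ES, the additional factor is $\lambda T$. It stays constant in the diffusion limit of Yokoi and Sato [2026], where $\alpha T$ is fixed.

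### 4.3 Application: Reuse of Training Prompts

Let the prompts be drawn independently from a distribution $\mathcal D$, and put $R_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,r(\theta;z)$.

**Corollary 4.3 (Generalization).** *Let $\varepsilon<1/3$ be at least the value in (7). Suppose that $\delta<\varepsilon/4$ and $n\ge2\varepsilon^{-2}\log(4\varepsilon/\delta)$. For the Z-score rule with floor $s\ge1/n$, with probability at least $1-(NT+1)\delta/\varepsilon$,*
$$|R_S(y)-R_{\mathcal D}(y)|<18\varepsilon$$
*simultaneously for $y=\hat\theta$ and all $NT$ evaluated candidates. For standard ES, the failure probability increases by at most $\mathbb E\,p_s(R_S)$.*

Thus $\tilde O\big(\lambda H\sqrt{NT}/(s\varepsilon)+\varepsilon^{-2}\big)$ prompts suffice. For fixed $\lambda H$, $s$, and $\varepsilon$, the number of evaluations can be nearly quadratic in the number of prompts. The bound concerns the raw reward and has no capacity term.

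## 5 Sharpness

Suppose that each update were a drift plus isotropic noise of scale $\eta$, as in the coefficient model of Yokoi and Sato [2026]. One would then expect $\mu\asymp\sqrt{NT}/(ns)$, without the factor $\lambda T$. This prediction fails in the worst case, because selection can cancel the update noise in the direction that carries the private signal.

**Theorem 5.1 (Matching lower bound).** *Fix $T$, $\lambda>0$, and $m>0$, and take $D=1$, $\sigma=1$, $\theta_0=0$. For each $N$ there are neighboring prompt sets with binary rewards, and a floor $s$, such that the following hold as $N\to\infty$. We have $\sqrt N/(ns)\to m$, and $p_s\to0$ for both prompt sets. For standard ES, the two laws of $\sqrt{NT}\,\hat\theta$ converge weakly to*
$$\mathcal N(0,1)\quad\text{and}\quad\mathcal N(\mu_*,1),\qquad \mu_*=\frac{\lambda T^{3/2}m}{\sqrt{8\pi}}.$$

The final checkpoint alone is therefore asymptotically no more private than a Gaussian mechanism with parameter $\mu_*$. This matches (7) up to logarithms. By lower semicontinuity, the limiting relative entropy is at least $\mu_*^2/2$. This matches (5) with $\rho=2/(ns)$ up to a logarithm.

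The isotropic prediction is correct when the reward is linear on the perturbation scale. The next result treats the limit $\sigma\downarrow0$ at fixed $\eta$.

**Proposition 5.2 (Exact iterates for infinitesimal perturbations).** *Let every $r(\cdot;z)$ be differentiable and $L$-Lipschitz. In standard ES, replace $R_S(y_{k,i})$ by $\langle\nabla R_S(\theta_k),\epsilon_{k,i}\rangle$. Suppose that $\rho:=4L/(ns)\le1/4$, and let $p$ be the probability that $\|\nabla R_S(\theta_k)\|<s$ for some $k<T$. Then the unblurred trajectory $(\theta_1,\dots,\theta_T)$ satisfies (6) with*
$$\varepsilon=C\Big(NT\rho^2+\rho\sqrt{NT\log(1/\delta)}\Big)$$
*and additive term $\delta+p+T2^{-(N-1)/2}$, for every $0<\delta<1$.*

Both results are proved in Appendix E.

## 6 Discussion

**The two parts of the Z-score.** Scaling makes the transport cost of a change of reward independent of $D$. Centering makes the increment $\xi_k$ depend on $\theta_k$ only through the population mean $\bar y_k$, which is a noisy observation of $\theta_k$. Two runs can therefore be made to see the same population means, at an explicit cost in likelihood. Their discrepancies then add up instead of compounding.

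**Neutral displacement.** The squared displacement grows in proportion to $D$, but the bound on what it reveals about a change of reward does not grow with $D$. Without normalization, a larger dimension helps an observer, because the length of one update measures the reward spread to relative precision about $D^{-1/2}$.

**Limitations.** The bounds are worst-case. For $N=30$, $T=500$, and $\lambda=1/2$, Theorem 4.2 requires $ns\gg3\times10^4$, so it does not certify existing runs on 200 prompts. Theorem 5.1 shows that a better polynomial rate needs further assumptions. For general rewards we prove nothing about the unblurred iterate. Antithetic sampling and released seeds are not covered, and we report no experiments.

## 7 Conclusion

The law of the released transcript of Z-score ES is stable under changes of reward, for all measurable rewards and uniformly in the dimension. Given a lower bound on the reward spread, this yields differential privacy and generalization from the randomness that ES already uses. The privacy rate is determined up to logarithms, and weights of constant norm are necessary for it. It remains open which conditions on a discontinuous reward remove the factor $\lambda T$.

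## A Proof of Theorem 3.1

Let $\gamma=\mathcal N(0,I_D)$. We use the triangle inequality for $W_p$ and the joint convexity of $W_p^p$ under mixtures [Villani, 2009, Theorem 4.8]. We also use the following fact. If $J\ge0$, $a\ge0$, and $\mathbb P(J>a+t)\le e^{-t}$ for all $t\ge0$, then
$$\|J\|_{L^q}\le a+\Gamma(q+1)^{1/q}\le a+q\qquad(q\ge1).\tag{8}$$

**Step 1: bounded densities.** We show that a probability density $f\le M$ with respect to $\gamma$ satisfies
$$W_p(f\gamma,\gamma)\le2\sqrt{\log M+p}.\tag{9}$$

Let $B$ be a standard Brownian motion in $\mathbb R^D$, and tilt its law by $f(B_1)$. For $t<1$, put $f_t(x)=\int f(x+\sqrt{1-t}\,z)\,d\gamma(z)$. This function is smooth and takes values in $(0,M]$. Set
$$u_t=\nabla\log f_t(B_t),\qquad \tilde B_t=B_t-\int_0^tu_\tau\,d\tau,\qquad V_t=\int_0^t\|u_\tau\|^2d\tau.$$
By Girsanov's theorem, $\tilde B$ is a Brownian motion under the tilted law. By Itô's formula,
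$$\int_0^tu_\tau\cdot d\tilde B_\tau+\tfrac12V_t=\log f_t(B_t)\le\log M.$$
Rearranging gives
$$e^{V_t/8}\le\sqrt M\,\exp\Big(-\tfrac12\int_0^tu_\tau\cdot d\tilde B_\tau-\tfrac18V_t\Big).$$
The last exponential is a nonnegative local martingale starting at one. Hence $\mathbb Ee^{V_t/8}\le\sqrt M$ under the tilted law, and monotone convergence extends this to $t=1$.

Under that law, $B_1\sim f\gamma$, $\tilde B_1\sim\gamma$, and $\|B_1-\tilde B_1\|^2\le V_1$. By Markov's inequality, (8) applies with $J=V_1/8$, $a=\frac12\log M$, and $q=p/2$. This gives (9).

**Step 2: fixed weights.** Let $u\ne u'$ be deterministic unit vectors, and let $E$ be an event of probability $\pi>0$. Put
$$X=\frac{G(u+u')}2,\qquad Y=\frac{G(u-u')}{\|u-u'\|},\qquad b=\frac{\|u-u'\|}2.$$
Because $\|u\|=\|u'\|$, the vectors $u+u'$ and $u-u'$ are orthogonal. Thus $Y\sim\gamma$ is independent of $X$. Moreover, $Gu=X+bY$ and $Gu'=X-bY$.

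Let $h(x)=\mathbb P(E\mid X=x)$. Given $E$ and $X=x$, both $Y$ and $-Y$ have density at most $1/h(x)$ with respect to $\gamma$. By (9), their laws are within $4\sqrt{\log(1/h(x))+p}$ in $W_p$. Also,
$$\mathbb P\big(h(X)<\pi e^{-t}\mid E\big)=\pi^{-1}\,\mathbb E\big[h(X)\mathbf 1\{h(X)<\pi e^{-t}\}\big]\le e^{-t}.$$
Mixing over $X$ and applying (8) yields
$$W_p\big(\mathcal L(Gu\mid E),\mathcal L(Gu'\mid E)\big)\le2\|u-u'\|\sqrt{\log(1/\pi)+3p/2}.\tag{10}$$
This also holds trivially when $u=u'$.

**Step 3: finitely many weights.** Suppose now that the pair of unit vectors $(u,u')$ depends on $G$. Assume that on $A$ it takes at most $K$ values and satisfies $\|u-u'\|\le\Delta$.

Partition $A$ according to the value of the pair. Let $\Pi$ be the conditional probability, given $A$, of the cell containing $G$. Then $\mathbb P(\Pi<e^{-t}/K\mid A)\le e^{-t}$. Apply (10) on each cell, mix over the cells, and use (8):
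$$W_p\big(\mathcal L(Gu\mid A),\mathcal L(Gu'\mid A)\big)\le2\Delta\sqrt{\log(1/\mathbb P(A))+\log K+2p}.\tag{11}$$

**Step 4: chaining.** Let $r_j=2^{-j}r$ for $j\ge0$. The unit sphere of $\mathbb R^N$ contains an $r_j$-net of size at most $(1+2/r_j)^N\le(8/r_j)^N$. Let $v_j,v_j'$ be the points of this net nearest to $v,v'$, with ties broken in a fixed order. Write $\Lambda$ for the square root in (4).

We have $\|v_j-v_{j+1}\|\le2r_j$. Since $\log(8/r)\ge\log2$, the logarithm of the number of possible pairs $(v_j,v_{j+1})$ is at most $2(j+2)N\log(8/r)$. By (11),
$$W_p\big(\mathcal L(Gv_j\mid A),\mathcal L(Gv_{j+1}\mid A)\big)\le C2^{-j}\sqrt{j+2}\;r\Lambda.$$
The same bound holds for the primed sequence. Since $\|v_0-v_0'\|\le3r$ on $A$, (11) also bounds the distance between the conditional laws of $Gv_0$ and $Gv_0'$ by $Cr\Lambda$.

Finally, $\|Gv_j-Gv\|\le r_j\|G\|_{\rm op}$, which tends to zero in $L^p$, and likewise for $v'$. Summing these distances proves (4). ∎

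## B Proof of Theorem 4.1

### B.1 The Increment Given the Population Mean

Let $U$ be an $(N+1)\times N$ matrix whose columns form an orthonormal basis of $\{w:\sum_{i=1}^Nw_i=0\}$. Put $G_k=[\epsilon_{k,0},\dots,\epsilon_{k,N}]\,U$. This is a $D\times N$ standard Gaussian matrix. It is independent of the past and of $\bar\epsilon_k=N^{-1}\sum_{i=1}^N\epsilon_{k,i}$.

Each $\epsilon_{k,i}-\bar\epsilon_k$ with $i\ge1$ is a linear function of $G_k$. Hence the batch is a function of $(\bar y_k,G_k)$, and
$$\xi_k=G_k\,v(\bar y_k,G_k),\qquad v:=U^\top w,\qquad\|v\|=1.$$
Let $\nu_y$ be the law of $Gv(y,G)$. An iteration can therefore be generated in two stages:

1. Draw $\bar y_k\sim\mathcal N(\theta_k,\sigma^2I/N)$.
2. Draw $\xi_k\sim\nu_{\bar y_k}$ and apply (2).

The law $\nu_y$ does not depend on $\theta_k$. Define $v'$ and $\nu_y'$ in the same way from $w'$.

### B.2 Two Laws on One Path Space

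Fix $p\ge2$. Let $K_y$ be a $W_p$-optimal coupling of $\nu_y$ and $\nu_y'$. Optimal couplings of a measurable family of pairs can be chosen measurably [Villani, 2009, Corollary 5.22], so we may take $K$ to be a Markov kernel.

Consider sequences $\big((\bar y_k,\xi_k,\xi_k')_{k<T},\hat\theta\big)$. From such a sequence, compute $\theta_k$ by (2). Compute $\theta_k'$ by the same recursion with $\xi_k'$ in place of $\xi_k$, starting from $\theta_0'=\theta_0$. Define two laws on these sequences through the following conditional distributions given the past.

| | Under $P$ | Under $P'$ |
|---|---|---|
| $\bar y_k$ | $\mathcal N(\theta_k,\sigma^2I/N)$ | $\mathcal N(\theta_k',\sigma^2I/N)$ |
| $(\xi_k,\xi_k')$ | $K_{\bar y_k}$ | $K_{\bar y_k}$ |
| $\hat\theta$ | $\mathcal N(\theta_T,\sigma^2I/(NT))$ | $\mathcal N(\theta_T',\sigma^2I/(NT))$ |

By B.1, the vector $(\bar y_0,\dots,\bar y_{T-1},\hat\theta)$ has the law of $\mathsf T$ under $P$ and the law of $\mathsf T'$ under $P'$.

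Put $d_k=\sqrt N(\theta_k-\theta_k')/\sigma$. The two recursions use the same $a_k$, so
$$d_0=0,\qquad d_{k+1}=(1-\kappa)d_k+\lambda(\xi_k-\xi_k').\tag{12}$$
Set $e_k=d_k$ for $k<T$ and $e_T=\sqrt T\,d_T$. The kernel $K$ cancels from the likelihood ratio, which leaves
$$\log\frac{dP}{dP'}=M+\frac V2,\qquad M=\sum_{k=0}^T\langle Z_k,e_k\rangle,\qquad V=\sum_{k=0}^T\|e_k\|^2.\tag{13}$$
Here $Z_k=\sqrt N(\bar y_k-\theta_k)/\sigma$ for $k<T$, and $Z_T=\sqrt{NT}(\hat\theta-\theta_T)/\sigma$. Under $P$, each $Z_k$ is standard Gaussian given the past, and $e_k$ is determined by the past.

### B.3 The Entropy Bound

Take $p=2$ and put $r_\ell=2^\ell\rho$. For fixed $y$, partition the values of $G$ into
$$A_0=\{\|v-v'\|\le\rho\},\qquad A_\ell=\{r_{\ell-1}<\|v-v'\|\le r_\ell\}\quad(\ell\ge1).$$
Only levels with $r_\ell<4$ can be nonempty, and all sums below run over those levels. Let $\pi_\ell(y)$ be the probability of $A_\ell$. Theorem 3.1 and convexity give
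$$W_2^2(\nu_y,\nu_y')\le C\sum_\ell\pi_\ell(y)\,r_\ell^2\Big(N\log\frac8\rho+\log\frac1{\pi_\ell(y)}\Big).$$

For $\pi\in[0,1]$ we have $\pi\log(1/\pi)\le\pi\log(4/\rho^2)+\rho^2/4$. Also $\sum_\ell r_\ell^2\le22$. By the hypothesis of the theorem,
$$\mathbb E_P\sum_\ell\pi_\ell(\bar y_k)\,r_\ell^2\le\rho^2+4\,\mathbb E\|w(y_k)-w'(y_k)\|^2\le5\rho^2.$$
Combining these three bounds,
$$\mathbb E_P\|\xi_k-\xi_k'\|^2\le b^2:=CN\rho^2\log(8/\rho).$$

Minkowski's inequality applied to (12) gives $\mathbb E_P\|d_k\|^2\le\lambda^2H^2b^2$ for $k\le T$. By (13),
$$\mathrm{KL}(P\|P')=\tfrac12\,\mathbb E_PV\le T\lambda^2H^2b^2.$$
Relative entropy does not increase on passing to the transcript, which proves (5). ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

**Sensitivity of the weights.** For neighbors $S,S'$ we have $\|R_S-R_{S'}\|_\infty\le1/n$. Thus $\|c-c'\|\le1/n$ on every batch. The vectors in (3) then satisfy $\|u-u'\|\le\sqrt2/n$ and $\|u\|,\|u'\|\ge s/\sqrt2$. The identity
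$$\|u-u'\|^2=(\|u\|-\|u'\|)^2+\|u\|\,\|u'\|\,\|w-w'\|^2$$
gives $\|w-w'\|\le2/(ns)$ on every batch.

**Privacy loss.** Use the construction of B.2 with $p=2+\log(2T/\delta)$. Apply Theorem 3.1 with $r=2/(ns)$ and $\mathbb P(A)=1$. For every $y$, it gives $e\,W_p(\nu_y,\nu_y')\le b$, where
$$b=\frac{C}{ns}\sqrt{N\log(4ns)+\log(2T/\delta)}.$$
By Markov's inequality, $P(\|\xi_k-\xi_k'\|>b)\le e^{-p}\le\delta/(2T)$. So, outside an event of $P$-probability $\delta/2$, (12) gives $\|d_k\|\le\lambda Hb$ for all $k\le T$. In that case $V\le\mu^2:=2T\lambda^2H^2b^2$.

For every $t>0$, successive conditioning gives $\mathbb E_P\exp(tM-t^2V/2)=1$. Taking $t=\sqrt{2\log(2/\delta)}/\mu$ yields
$$P\Big(M>\mu\sqrt{2\log(2/\delta)},\ V\le\mu^2\Big)\le\delta/2.$$
By (13), $P(dP/dP'>e^\varepsilon)\le\delta$. This implies (6).

For standard ES, replace each of the two runs by its version with floor $s$. This changes the two probabilities in (6) by at most $p_s(R_S)$ and $p_s(R_{S'})$. ∎

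**Proof of Corollary 4.3.** We use the following consequence of Bassily et al. [2016, Theorem 7.2]. Let $\varepsilon<1/3$, $\delta<\varepsilon/4$, and $n\ge2\varepsilon^{-2}\log(4\varepsilon/\delta)$. Suppose that an $(\varepsilon,\delta)$-private algorithm selects a $[0,1]$-valued function from an i.i.d. sample of size $n$. Then the sample and population means of that function differ by $18\varepsilon$ or more with probability at most $\delta/\varepsilon$.

By Theorem 4.2, $\hat\theta$ and each $\bar y_k$ are private. A single candidate $y_{k,i}$ equals $\bar y_k$ plus an independent Gaussian vector of fixed law, so it is also private. Apply the quoted result to $r(y;\cdot)$ for each of the $NT+1$ points $y$, and take a union bound. The statement for standard ES follows from the coupling in Section 3.2. ∎

## D Proof of Proposition 3.2

Take $\theta_0=0$, and let the reward depend only on the first coordinate and take finitely many values. As $D\to\infty$, the Gram matrix of $\epsilon_{0,1},\dots,\epsilon_{0,N},\zeta$, divided by $D$, converges in probability to the identity. Hence
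$$\frac{\|\hat\theta\|^2/D-\sigma^2/N}{\eta^2}-\|F\|^2\longrightarrow0\quad\text{in probability},\tag{14}$$
where $F$ is evaluated at the batch rewards.

Suppose that, with probability $\pi$ under $R'$, $\|F\|$ takes a value that it cannot take under $R$. Only finitely many values occur, so the statistic in (14) detects this event. It follows that $\liminf\mathrm{TV}\ge\pi$.

**(i)** There is a vector $x\in(0,1)^N$ with distinct entries at which $\|F\|$ is not locally constant. Otherwise $\|F\|$ would be constant on each of the $N!$ convex regions of strictly ordered vectors. By continuity it would take finitely many values on the set of nonconstant vectors. That set is connected, so $\|F\|$ would be constant.

Divide the first coordinate into $N$ intervals of equal $\mathcal N(0,\sigma^2)$ probability, and let $R=x_j$ on the $j$-th interval. On every small ball around $x$, $\|F\|$ takes a continuum of values. We can therefore choose $x'$ with distinct entries, within $\Delta$ of $x$, such that $\|F(x')\|$ cannot occur under $R$. Let $R'=x_j'$ on the $j$-th interval. The batch rewards under $R'$ are a permutation of $x'$ with probability $N!/N^N$. Each run has a tied batch with probability $N/N^N$.

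**(ii)** Let $R$ be the average of $n$ copies of the indicator that the first coordinate is positive. Replace one copy by zero to obtain $R'=(1-1/n)R$. If $j$ candidates have positive first coordinate, then $\|c\|^2=j(N-j)/N^2$ under $R$, and it is $(1-1/n)^2$ times this under $R'$.

A common nonzero value would require $n^2j(N-j)=(n-1)^2j'(N-j')$ for some $0<j,j'<N$. Then $n^2$ would divide $j'(N-j')$, which is at most $N^2/4<n^2$. So no such value exists, and we may take $\pi=\mathbb P(0<j<N)=1-2^{1-N}$. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

Put
$$q_N=\sqrt{2/(\pi N)},\qquad s=\sqrt{q_N}/2,\qquad n=\lceil\sqrt N/(ms)\rceil.$$
Both prompt sets contain $n-1$ prompts with reward $\mathbf 1\{|y|\le N^{-1/2}\}$. The last prompt has reward $0$ in $S$ and $\mathbf 1\{y>0\}$ in $S'$.

With $\widehat{\mathrm{Cov}}$ denoting covariance within the batch, the increment of standard ES is
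$$\xi_k=\frac{\sqrt N\,\widehat{\mathrm{Cov}}(R(y),y)}{\|c\|},\qquad \sqrt N\theta_{k+1}=\sqrt N\theta_k+\lambda\xi_k.$$

Assume inductively that $\theta_k=O_{\mathbb P}(N^{-1/2})$, so that also $\bar y_k=O_{\mathbb P}(N^{-1/2})$. Let $\hat q$ be the fraction of candidates with $|y|\le N^{-1/2}$. Given $\theta_k$, the count $N\hat q$ is binomial with mean $(1+o_{\mathbb P}(1))Nq_N$, and $Nq_N\to\infty$. Hence $\hat q/q_N\to1$ in probability. Since $1/n=o(\sqrt{q_N})$, both runs satisfy $\|c\|/\sqrt{q_N}\to1$. In particular, the spread exceeds $s$ with probability tending to one.

The common prompts satisfy
$$\big|\widehat{\mathrm{Cov}}(\mathbf 1\{|y|\le N^{-1/2}\},y)\big|\le\hat q\,\big(N^{-1/2}+|\bar y_k|\big).$$
They therefore contribute $O_{\mathbb P}(\sqrt{q_N})=o_{\mathbb P}(1)$ to $\xi_k$.

For the last prompt of $S'$, $\widehat{\mathrm{Cov}}(\mathbf 1\{y>0\},y)\to1/\sqrt{2\pi}$ in probability. Since $\sqrt N/(n\sqrt{q_N})\to m/2$, its contribution tends to $m/\sqrt{8\pi}$.

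This closes the induction. After $T$ steps, $\sqrt N\theta_T$ tends in probability to $0$ under $S$ and to $\lambda Tm/\sqrt{8\pi}$ under $S'$. The result follows from $\sqrt{NT}\,\hat\theta=\sqrt T\cdot\sqrt N\theta_T+\zeta$. ∎

### E.2 Proof of Proposition 5.2

Fix a state with $\|\nabla R_S\|\ge s$. The two gradients differ by at most $2L/n\le s/8$. Their unit directions $g,g'$ are therefore defined and satisfy $\|g-g'\|\le\rho$.

In an orthonormal basis of the zero-sum vectors of $\mathbb R^N$, the increment is $\xi=GG^\top g/\|G^\top g\|$, where $G$ is $D\times(N-1)$ standard Gaussian. Thus $\langle\xi,g\rangle$ has the $\chi_{N-1}$ law. The component of $\xi$ orthogonal to $g$ is an independent standard Gaussian vector. Consequently, $\xi$ has density
$$b_N\,\langle x,g\rangle^{N-2}\,\mathbf 1\{\langle x,g\rangle>0\}$$
with respect to $\gamma$, where $b_N$ does not depend on $g$.

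If $g=g'$, the log-likelihood ratio of this step is zero. Otherwise write $g'=g\cos\phi+g_\perp\sin\phi$, with $g_\perp$ a unit vector orthogonal to $g$. Then $0\le\sin\phi\le\rho$ and $1-\cos\phi\le\rho^2/2$. The variable $X=\langle\xi,g_\perp\rangle/\langle\xi,g\rangle$ is symmetric, and
$$\mathbb P(|X|>t)\le\mathbb Ee^{-t^2\chi_{N-1}^2/2}=(1+t^2)^{-(N-1)/2}.$$
Hence $\mathbb P(|X|>1)\le2^{-(N-1)/2}$. Moreover, $X\mathbf 1\{|X|\le1\}$ is centered and sub-Gaussian with variance proxy $C/N$.

For $|a|\le1/2$ we have $-\log(1+a)\le-a+a^2$. On $\{|X|\le1\}$, the log-likelihood ratio of the step therefore satisfies
$$-(N-2)\log(\cos\phi+X\sin\phi)\le-(N-2)X\sin\phi+2N\rho^2.$$

Sum over the steps, stopping at the first state with $\|\nabla R_S\|<s$. The truncated linear terms form a sub-Gaussian martingale with variance proxy $CNT\rho^2$. Outside an event of probability $\delta+p+T2^{-(N-1)/2}$ under $S$, the log-likelihood ratio of the trajectory is thus at most the stated $\varepsilon$. This implies (6) with the stated additive term. ∎
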